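\documentclass{llncs}
\usepackage{amssymb,amsmath}
\usepackage{framed}

\newcommand{\bF}{{\mathbb F}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cM}{{\cal M}}
\newcommand{\cS}{{\cal S}}
\newcommand{\sfH}{\mathsf{H}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\sfC}{\mathsf{C}}
\newcommand{\SD}{\mathsf{SD}}
\newcommand{\hash}{\mathsf{hash}}

\begin{document}
\title{Key Agreement over Partially Corrupted Channels: Small Alphabets and Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Safavi-Naini and Wang studied key agreement over a two-way channel on which, in every round, an unbounded adversary reads a fraction $\rho_r$ of the symbols and adds noise to a fraction $\rho_w$, touching a fraction $\rho$ in total. They achieved the optimal rate $1-\rho$ in three rounds, over large alphabets, when $\rho_r+2\rho_w<1+\rho$. They left open the case of small alphabets, the need for this condition, and the minimum number of rounds.

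We study these questions for protocols whose rounds have superlogarithmic length. Over the binary alphabet, a positive key rate is possible if and only if $\rho+\rho_w<1$. Over any fixed alphabet of size $q$, when only reading and writing are bounded, it is possible if and only if $\rho_r+\frac{q}{q-1}\rho_w<1$. These protocols have exponentially small error; we do not claim that they are efficient or rate-optimal. Over large alphabets we determine the capacity for every number of rounds. Two rounds achieve $1-\rho$, with perfect secrecy and in polynomial time, if $\rho_r+\rho_w<1$, and achieve no positive rate otherwise. If $\rho_r+2\rho_w\geq 1+\rho$, no number of rounds gives even one key bit.
\end{abstract}

\section{Introduction}

Two parties with no correlated variables cannot agree on a secret key if a computationally unbounded adversary sees all of their communication \cite{M93}. Safavi-Naini and Wang \cite{SW16} showed that the situation changes when the adversary's access is partial. In their model Alice and Bob interact over adversarial wiretap (AWTP) channels. In each round Eve reads a set $S_r$ of positions and adds noise on a set $S_w$. The sets $S_r$, $S_w$ and $S_r\cup S_w$ cover at most fractions $\rho_r$, $\rho_w$ and $\rho$ of the round. There is no authenticated channel, and the parties may not abort.

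The main result of \cite{SW16} is that the key rate is at most $1-\rho$, and that three rounds approach this rate when
\begin{equation}\label{eq_old}
\rho_r+2\rho_w<1+\rho .
\end{equation}
The protocol tests every symbol with its own hash value. For total length $n$, its analysis uses the alphabet $\bF_p^u$ with $p\geq 2un^2$. That paper asks for protocols over small alphabets, for a protocol that does not need (\ref{eq_old}), and for the minimum number of rounds.

\subsection{Our work}

\noindent{\em Models and definitions.}
We make explicit a fourth parameter $\rho_0$, which bounds the fraction of positions in $S_r\cap S_w$. The channel definition in \cite{SW16} does not restrict this overlap, which corresponds to $\rho_0=\min(\rho_r,\rho_w)$. The analysis there takes $\rho_0=\rho_r+\rho_w-\rho$, and then (\ref{eq_old}) reads $\rho_w+\rho_0<1$. Our results hold for both values and for all values between them. Throughout, every round has length $\omega(\log n)$. Full definitions are in Section \ref{sec_def}.

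\vspace{1mm}
\noindent{\em Fixed alphabets.}
Let $\sfC_q$ be the secret key capacity over a fixed abelian group of order $q\geq2$, and put $\theta=1-1/q$.

\begin{theorem}\label{th_small}
If $\rho+\frac{\rho_w}{q-1}\geq 1$ then $\sfC_q=0$. If
\begin{equation}\label{eq_main}
\rho+\frac{\rho_w}{q-1}<1,
\end{equation}
then a positive rate is achievable, with secrecy and reliability errors $2^{-\Omega(n)}$, in each of the following cases:
\begin{enumerate}
\item[(a)] $\rho_w<\theta/2$, in three rounds;
\item[(b)] $\rho_r+\rho_w/\theta<1$, in nine rounds;
\item[(c)] $\rho_w<1/2$, in $O(\log^* n)$ rounds.
\end{enumerate}
\end{theorem}

For $q=2$, condition (\ref{eq_main}) implies (c), since $\rho\geq\rho_w$. When the union is unrestricted, that is $\rho=\min(1,\rho_r+\rho_w)$, condition (\ref{eq_main}) is equivalent to (b). This gives two exact thresholds.

\begin{corollary}\label{cor_small}
For all parameters, $\sfC_2>0$ if and only if $\rho+\rho_w<1$. For every $q$, if $\rho=\min(1,\rho_r+\rho_w)$, then $\sfC_q>0$ if and only if $\rho_r+\frac{q}{q-1}\rho_w<1$.
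\end{corollary}

One region, in which $q\geq3$, $\rho_w\geq1/2$ and the union is restricted, remains undecided; see Section \ref{sec_concl}.

\vspace{1mm}
\noindent{\em Large alphabets.}
Let $\sfC^{(\ell)}$ be the capacity with at most $\ell$ rounds when the alphabet may be chosen as a function of $n$.

\begin{theorem}\label{th_large}
For all parameters, $\sfC^{(1)}=\max(0,1-\rho_r-\rho_w)$, and for $\ell\geq3$,
\[
\sfC^{(2)}=\begin{cases}1-\rho&\text{if }\rho_r+\rho_w<1,\\ 0&\text{otherwise,}\end{cases}
\qquad
\sfC^{(\ell)}=\begin{cases}1-\rho&\text{if }\rho_0+\rho_w<1,\\ 0&\text{otherwise.}\end{cases}
\]
The last formula also holds for an unbounded number of rounds. The two-round protocol is perfectly secret and runs in polynomial time.
\end{theorem}

The one-round rate is achieved in \cite{WS13} and the three-round rate in \cite{SW16}. The new parts are the two-round protocol and the two impossibility results for interactive protocols.

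\vspace{1mm}
\noindent{\em Constructions.}
A small symbol has no room for a hash value. We use advantage distillation on random blocks instead, which proves that (\ref{eq_main}) suffices when a public discussion (PD) channel is available. The main difficulty is to remove this channel when the noise is beyond the unique decoding radius. In case (b) the receiver list decodes, and the sender identifies the right message by opening part of a random string sent earlier. Eve chooses which parts of that string to read and to damage, and she can also forge the receiver's challenge. We choose the opened positions so that neither helps her.

\subsection{Motivation and applications}

The alphabet is the unit at which a physical layer adversary acts, and in wireless systems it is small. Consider a binary channel on which Eve reads any $30\%$ of each message and flips any $30\%$ of it. By the Plotkin bound, no code of positive rate corrects all such error patterns, and the upper bound of \cite{W16} shows that the one-way secrecy capacity is zero. By Theorem \ref{th_small}(b), nine rounds produce a key of linear length over this channel.

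\subsection{Relation to previous work}

\noindent{\bf One-way AWTP channels.}
Over large alphabets the secrecy capacity is $1-\rho_r-\rho_w$ \cite{WS13}. For the binary channel with $\rho_w\leq1/2$, C.~Wang \cite{W16} achieved the rate $1-h(\rho_w)-\rho_r$, where $h$ is the binary entropy function, and Ruzomberka {\it et al.} \cite{RN23} partly derandomized this construction. The upper bound of \cite{W16} evaluates to zero when $\rho_r\geq(1-2\rho_w)^2$. With interaction, Corollary \ref{cor_small} puts the threshold at $\rho_r=1-2\rho_w$.

\vspace{1mm}
\noindent{\bf Advantage distillation.}
Distillation with repetition blocks is due to Maurer \cite{M93}. Maurer and Wolf \cite{MW99} and Gohari, G\"unl\"u and Kramer \cite{GGK17} studied when the key rate is positive for i.i.d.\ sources with an erasure eavesdropper. For $q$-ary symmetric noise, the sufficient condition in \cite{GGK17} has the form (\ref{eq_main}). These works assume a known source and a free authenticated channel. Here Eve shapes the source adaptively and attacks the discussion too.

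\vspace{1mm}
\noindent{\bf Authentication.}
Authenticating a message by opening message-dependent positions of a correlated string is an idea of Maurer \cite{M97}, for i.i.d.\ sources. Pruning a decoded list with shared randomness appears in \cite{L04}, and pruning it by requesting a few coordinates over a feedback link appears in \cite{S07}. Our recursion in case (c) is modelled on the $\log^*$-round authentication of Naor, Segev and Smith \cite{NSS06}.

\vspace{1mm}
\noindent{\bf Impossibility and round complexity.}
Our attacks use the simulation technique of secure message transmission \cite{DDWY93,FW00}. Zhang {\it et al.} \cite{ZK15} showed, in our notation, that one-way reliable communication over parallel links fails when $\rho_w+\rho_0\geq1$, and that noiseless passive feedback can overcome this. We show that feedback over the corrupted channel does not. Lower bounds of three rounds are known for message transmission with public discussion \cite{SJST09,WS14}. The one for AWTP channels \cite{WS14} assumes that Bob speaks only in public, whereas ours allows a reply that is partly hidden from Eve.

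\section{Definitions of Key Agreement Protocol}\label{sec_def}

\subsection{Channel Models}

The alphabet $\Sigma$ is an abelian group of order $q$. Logarithms are binary. The parameters are constants in $[0,1]$ with
\[
\max(\rho_r,\rho_w)\leq\rho\leq\rho_r+\rho_w,\qquad
\rho_r+\rho_w-\rho\leq\rho_0\leq\min(\rho_r,\rho_w).
\]
For a round of length $m$, let $t_r,t_w,t,t_0$ be the numbers $\rho_rm,\rho_wm,\rho m,\rho_0m$, rounded up. The rounding convention matters only when $\rho_r+\rho_w=1$ or $\rho_0+\rho_w=1$.

\begin{definition}
When $X\in\Sigma^m$ is sent over the {\em AWTP channel}, Eve adaptively reads the symbols in a set $S_r$ and then chooses $e\in\Sigma^m$ with support $S_w$, subject to
\[
|S_r|\leq t_r,\quad |S_w|\leq t_w,\quad |S_r\cup S_w|\leq t,\quad |S_r\cap S_w|\leq t_0 .
\]
The receiver gets $X+e$. The positions in $U=[m]\setminus(S_r\cup S_w)$ are {\em untouched}. A {\em PD channel} delivers a message unchanged and shows it to Eve.
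\end{definition}

Eve's view consists of her coins and everything she has read. We often use the following fact. If $X$ is fresh and uniform, then Eve's view determines $S_r$ and $e$, and given this view the symbols outside $S_r$ are independent and uniform. Indeed, for fixed coins, the event that she obtains a given view depends only on the symbols read in that view.

\subsection{Key Agreement Protocols}

Alice and Bob have independent private coins. The sender and the length $n_i$ of each round are fixed in advance, and $n=\sum_i n_i$. Every round is one use of the AWTP channel. At the end the parties output $K_A,K_B\in\cK$.

\begin{definition}
A protocol is an {\em $(\epsilon,\delta)$-secure key agreement protocol} if the following hold for every adversary, where $Z$ is her view.
\begin{enumerate}
\item Correctness: if Eve changes no symbol, then $K_A=K_B$.
\item Secrecy: $\SD((K_A,Z),(K^*,Z))\leq\epsilon$, where $K^*$ is uniform on $\cK$ and independent of $Z$.
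\item Strong reliability: $\Pr(K_A\neq K_B)\leq\delta$.
\end{enumerate}
\end{definition}

A rate $R$ is {\em achievable} if there is a sequence of such protocols with $n\to\infty$, $\epsilon,\delta\to0$, $\min_i n_i/\log n\to\infty$, and $\liminf\frac{\log|\cK|}{n\log q}\geq R$. Some lower bound on the $n_i$ is needed, because in very short rounds the budgets are decided by rounding. The capacities $\sfC_q$ and $\sfC^{(\ell)}$ are the suprema of the achievable rates in the respective classes of protocols.

\section{Rate Bounds}\label{sec_bounds}

We use two standard consequences of the definition. First, continuity of entropy and Fano's inequality give
\begin{equation}\label{eq_fano}
\sfH(K_A|Z)\geq(1-\epsilon)\log|\cK|-1,\qquad \sfH(K_A|K_B)\leq\delta\log|\cK|+1 .
\end{equation}
Second, Eve guesses $K_A$ with probability at most $1/|\cK|+\epsilon$. So if she can guess it with probability at least $1-2\delta$, then
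\begin{equation}\label{eq_nokey}
\epsilon+2\delta\geq1-1/|\cK| ,
\end{equation}
which rules out even a one-bit key with small errors.

\subsection{Interactive key agreement}

Let $\sigma=\rho-\rho_w$ and $h_q(x)=(h(x)+x\log(q-1))/\log q$. The first statement below is from \cite{SW16}. The proof uses the conditional mutual information method of \cite{AC93,M93}.

\begin{theorem}\label{th_upper}
Over any alphabets, every achievable rate is at most $1-\rho$. For fixed $q$, if (\ref{eq_main}) fails then $\sfC_q=0$, and if it holds then
\[
\sfC_q\leq(1-\sigma)\Big(1-h_q\Big(\frac{\rho_w}{1-\sigma}\Big)\Big)\leq 1-\rho-\frac{\rho_w}{q-1}.
\]
The same bounds hold if a free PD channel is added.
\end{theorem}

\begin{proof}
{\bf Step 1.} In a round of length $m$, Eve reads the first $t-t_w\leq t_r$ positions. On the other $m'=m-t+t_w$ positions she adds a vector $E$ that is independent of everything else. This is allowed whenever $E$ has weight at most $t_w$.

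Let $V_A,V_B$ be the coins and received words of the parties so far, and let $Z$ now consist only of the symbols read. Initially $\sfI(V_A;V_B|Z)=0$. Suppose Alice sends $(X',X'')$, Eve reads $X'$, and Bob receives $X'$ and $Y=X''+E$. Since $X'$ and $X''$ are functions of $V_A$,
\begin{align*}
\sfI(V_A;V_BX'Y|ZX')&=\sfI(V_A;V_B|ZX')+\sfI(V_A;Y|V_BZX')\\
&\leq\sfI(V_A;V_B|Z)+m'\log q-\sfH(E).
\end{align*}
Bob's rounds are symmetric, and a public message is the case $m'=0$. By (\ref{eq_fano}) and data processing,
\begin{equation}\label{eq_sum}
(1-\epsilon-\delta)\log|\cK|-2\leq\sum_{\text{rounds}}\big(m'\log q-\sfH(E)\big).
\end{equation}
Taking $E$ uniform on $t_w$ fixed positions gives the bound $1-\rho$. This proves everything when $\rho_w=0$.

{\bf Step 2.} Let $\rho_w>0$ and $0<\pi<\min(\theta,\rho_w/(1-\sigma))$. Let each coordinate of $E$ independently be a uniform nonzero element with probability $\pi$, and zero otherwise. As $m'=(1-\sigma)m+O(1)$, the weight exceeds $t_w$ in some round with probability at most $n2^{-\Omega(\min_i n_i)}=o(1)$. So this strategy differs from an allowed one with probability $o(1)$, and (\ref{eq_sum}) holds with $\epsilon$ and $\delta$ increased by $o(1)$. Hence $\sfC_q\leq(1-\sigma)(1-h_q(\pi))$.

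Now let $\pi$ tend to its upper limit. Condition (\ref{eq_main}) is equivalent to $\rho_w/(1-\sigma)<\theta$, and $h_q(\theta)=1$. The last inequality of the theorem follows from $h_q(x)\geq x/\theta$ on $[0,\theta]$. \qed
\end{proof}

The next theorem shows that (\ref{eq_old}) cannot be removed: if (\ref{eq_old}) fails, then $\rho_0+\rho_w\geq1$ for every admissible $\rho_0$.

\begin{theorem}\label{th_sym}
If $\rho_0+\rho_w\geq1$, then (\ref{eq_nokey}) holds for every protocol, over any alphabet and with any number of rounds.
\end{theorem}

\begin{proof}
In a round of length $m$, put $a=\min(t_0,\lfloor m/2\rfloor)$. Since $t_0+t_w\geq m$ and $\rho_w\geq1/2$, we have $m-a\leq t_w$. Partition $[m]$ into $P_0,P_1,J$ with $|P_0|=|P_1|=a$.

Consider an experiment with Bob and two copies $A_0,A_1$ of Alice, all with independent coins. When Alice speaks, Bob receives the symbols of $A_0$ on $P_0$, those of $A_1$ on $P_1$, and fresh uniform symbols on $J$. When Bob speaks, $A_b$ receives his symbols on $P_b$ and fresh uniform symbols elsewhere. Let $K_0,K_1,K_B$ be the outputs.

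For either $b\in\{0,1\}$, Eve can realize this experiment with the real Alice as $A_b$, by simulating $A_{1-b}$. In every round she reads $P_{1-b}$ and adds uniform noise on $J$. When Alice speaks, she changes the symbols on $P_{1-b}$ to the simulated ones. When Bob speaks, she passes what she has read to the simulation and adds uniform noise on $P_{1-b}$. She reads $a\leq t_0$ positions and touches at most $m-a\leq t_w$, so all four budgets are respected.

Reliability gives $\Pr(K_b\neq K_B)\leq\delta$ for both $b$. For $b=0$, Eve knows $K_1$, and it equals the real key $K_0$ with probability at least $1-2\delta$. \qed
\end{proof}

\subsection{Protocols with one or two rounds}

The following lemma is the key agreement form of the bound in \cite{WS13}.

\begin{lemma}\label{le_oneway}
If only one party speaks, every achievable rate is at most $\max(0,1-\rho_r-\rho_w)$.
\end{lemma}

\begin{proof}
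We may assume that Alice speaks, since $K_B$ has secrecy error at most $\epsilon+\delta$. The joint distribution of $K_A$ and her transmission $X$ does not depend on Eve. Let $T$ consist of the first $m-t_w$ positions of each round, and $T'\subseteq T$ of the first $\min(t_r,m-t_w)$. Eve can add uniform noise outside $T$, so $\sfH(K_A|X_T)\leq\delta\log|\cK|+1$. She can instead read $T'$, so $\sfH(K_A|X_{T'})\geq(1-\epsilon)\log|\cK|-1$. These entropies differ by at most $|T\setminus T'|\log q\leq\max(0,1-\rho_r-\rho_w)\,n\log q$. \qed
\end{proof}

\begin{theorem}\label{th_two}
If $\rho_r+\rho_w\geq1$, then (\ref{eq_nokey}) holds, over any alphabet, for every protocol that consists of one message and one reply.
\end{theorem}

\begin{proof}
We show that Eve can guess both keys with probability at least $1-2\delta$. This claim is symmetric, so assume that Alice speaks first.

{\bf Step 1: the message.} Put $a=m-t$. We have $\rho\geq1/2$ and $\rho_0\geq\rho_r+\rho_w-\rho\geq1-\rho$, so $2a\leq m$ and $a\leq t_0$. Since $t_r+t_w\geq m$, we can partition $[m]$ into $P_0,P_1,Q,J$ with
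\[
|P_0|=|P_1|=a,\qquad |Q|\leq t_r-a,\qquad |J|\leq t_w-a .
\]
Let $r_0,r_1$ be two samples of Alice's coins whose messages agree on $Q$, and which are independent given the symbols on $Q$. Give Bob these common symbols on $Q$, the message of $r_0$ on $P_0$, the message of $r_1$ on $P_1$, and uniform symbols on $J$. Let $W$ be his reply and $K_B$ his key.

For either $b$, Eve can realize this with $r_b$ as the real coins. She reads $Q\cup P_{1-b}$, samples $r_{1-b}$ given the symbols on $Q$, rewrites $P_{1-b}$, and adds uniform noise on $J$. She touches at most $m-a=t$ positions, with overlap at most $a$.

{\bf Step 2: the reply.} Now let $m,t_r,t_w$ refer to the second round. Fix a set $T$ of $m-t_w\leq t_r$ positions. Let $\widehat W$ equal $W$ on $T$ and be uniform elsewhere, and let $\widehat K$ be Alice's output on coins $r_1$ and received word $\widehat W$.

In one attack, Eve takes $b=1$ and adds uniform noise to the reply outside $T$. Then $\widehat K$ is the real Alice's key, so $\Pr(\widehat K\neq K_B)\leq\delta$. In a second attack she takes $b=0$ and only reads $T$. Now she knows $r_1$, so she can sample $\widehat W$ and compute $\widehat K$ herself. The joint distribution of $(\widehat K,K_B)$ is the same in both attacks. So in the second attack $\widehat K=K_B=K_A$ with probability at least $1-2\delta$. \qed
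\end{proof}

\section{Constructions}

We list the building blocks first. Sections \ref{sec_pd} and \ref{sec_nopd} complete the proof of Theorem \ref{th_small}, and Section \ref{sec_large} that of Theorem \ref{th_large}. All lengths are assumed sufficiently large. Implied constants may depend on the channel parameters and, for fixed alphabets, on $q$.

\subsection{Cryptographic primitives}

\subsubsection{Universal Hashing.}
A random binary Toeplitz matrix $g:\{0,1\}^N\to\{0,1\}^k$ is described by $N+k-1$ bits, and two distinct inputs collide with probability $2^{-k}$. We use the leftover hash lemma in the following form \cite{DORS08}. Suppose $A$ has min-entropy at least $\kappa$, $W$ has $\lambda$ bits, and $g$ is independent of $(A,W)$. Then $g(A)$ is within statistical distance $2^{-(\kappa-\lambda-k)/2}$ of uniform, jointly with $(g,W)$.

\subsubsection{List Decodable Codes.}
Let $q$ be fixed and $\rho_w<\theta$. By the Gilbert--Varshamov bound, there are codes of positive rate with any relative distance $\Delta<\theta$. By the Johnson bound, a ball of any fixed relative radius below $\theta(1-\sqrt{1-\Delta/\theta})$ contains a bounded number of their codewords (see \cite{G04}). Take $\Delta$ close to $\theta$. We obtain a constant $L$ and an encoding of $k$ bits into $O(k)$, and at least $k$, symbols, with distance greater than $t_w$ and at most $L$ codewords in any ball of radius $t_w$.

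To {\em list-send} a string is to send its encoding in one round. The receiver gets a list of at most $L$ strings that always contains the sent one. If Eve changes nothing, the list has one entry. If $\rho_w<\theta/2$, we can take $L=1$.

\subsubsection{Samplers.}
A random partition of $[m]$ takes $\Theta(m\log m)$ bits to describe, which is too many for a positive rate. The first lemma reduces this to $m$ bits, in the manner of Ahlswede's elimination technique \cite{A78}. The second gives the positions used for authentication. Both are proved in Appendix \ref{ap_sampler}.

\begin{lemma}\label{le_part}
Fix an integer $b\geq1$ and $\gamma>0$, and let $m=bN$. There is a list of $2^m$ partitions of $[m]$ into $N$ blocks of size $b$ with the following property. For every $S\subseteq[m]$, in all but a $2^{-\Omega(m)}$ fraction of the partitions, the number of blocks contained in $S$ is within $\gamma N$ of $(|S|/m)^bN$.
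\end{lemma}

\begin{lemma}\label{le_design}
Fix $L\geq1$ and $\gamma>0$. There are a constant $D$, an integer $N=\Theta(k)$, and sets $T(M,s)\subseteq[ND]$ of size $N$, for $M,s\in\{0,1\}^k$, such that:
\begin{enumerate}
\item[(i)] $|T(M,s)\cap T(M',s')|\leq\gamma N/L$ whenever $(M,s)\neq(M',s')$;
\item[(ii)] for every $M$ and every $S\subseteq[ND]$, at most $2^{k/2}$ values of $s$ satisfy $|T(M,s)\cap S|>|S|/D+\gamma N/2$.
\end{enumerate}
\end{lemma}

\subsubsection{Codes over Large Alphabets.}
The first code below is a simplified form of the code of \cite{WS13}, and the second is the limited-view code of \cite{SW16}. Appendix \ref{ap_codes} verifies the properties we need. Here $p$ is a prime. Both codes run in time polynomial in $m$ and $p$, and both decode correctly when Eve changes nothing. The error bounds hold even if Eve knows the message.

\begin{lemma}\label{le_awtp}
Let $\rho_r+\rho_w<1$. There is a constant $v$ such that for $p>vm$ there is a randomized encoding of $\bF_p^{2m}$ into $(\bF_p^v)^m$ with the following properties. For every message, any $t_r$ symbols of the codeword are jointly uniform. The decoder always outputs either the sent message or $\perp$, and outputs $\perp$ with probability at most $2p^{v-2m}$.
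\end{lemma}

\begin{lemma}\label{le_lv}
Let $\rho_0+\rho_w<1$, $3\leq u<p$ and $m\leq p$. There is a code of length $m$ over $\bF_p^u$ that carries $(u-2)(m-t_w-t_0)$ elements of $\bF_p$ and has decoding error at most $um/p$.
\end{lemma}

\subsection{A Protocol over a Fixed Alphabet with Public Discussion}\label{sec_pd}

The idea is to encode one bit in each block of $b$ random positions. About a fraction $(1-\rho)^b$ of the blocks, or more, is untouched, and Eve knows nothing about their bits. At most about a fraction $(\rho_w/(q-1))^b$ is accepted with a wrong bit. Under (\ref{eq_main}) and for large $b$, correcting the wrong bits costs much less than the hidden bits provide.

\begin{theorem}\label{th_pd}
Let $q$ be fixed and assume (\ref{eq_main}). There is a protocol with one AWTP round of length $m$, followed by two PD messages of $\Theta(m)$ bits, that gives a key of $\Omega(m)$ bits with $\epsilon,\delta=2^{-\Omega(m)}$.
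\end{theorem}

Together with Theorem \ref{th_upper}, this shows that (\ref{eq_main}) is the exact threshold for all parameters when PD is available.

Choose $\frac{\rho_w}{q-1}<\mu<\nu<1-\rho$. Since $h(x)\leq x\log(\mathrm{e}/x)$, there is an integer $b$ with $\mu^b\leq1/2$ and $h(\mu^b)\leq\nu^b/4$. Choose $\gamma>0$ with
\[
\rho_w^b+3\gamma\leq((q-1)\mu)^b,\qquad \nu^b+2\gamma\leq(1-\rho)^b .
\]
Let $m=bN$ and fix the partitions of Lemma \ref{le_part}.

\begin{framed}
\noindent{\bf Protocol 1.}
\begin{enumerate}
\item Alice $\overset{\mathsf{AWTP}}{\longrightarrow}$ Bob. Alice sends a uniform $X\in\Sigma^m$. Bob receives $Y$.
\item Bob $\overset{\mathsf{PD}}{\longrightarrow}$ Alice. Bob chooses a random partition from the list and uniform bits $B_1,\ldots,B_N$. For position $i$ in block $j$, he sets $y_i^{B_j}=Y_i$ and chooses $y_i^{1-B_j}$ uniformly from $\Sigma\setminus\{Y_i\}$. He sends the index of the partition and all pairs $(y_i^0,y_i^1)$.
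\item Alice $\overset{\mathsf{PD}}{\longrightarrow}$ Bob. Alice accepts block $j$ if there is a bit $A_j$ with $X_i=y_i^{A_j}$ for all $i$ in the block. Otherwise she sets $A_j=0$. She chooses Toeplitz hash functions $f$ and $g$ on $\{0,1\}^N$, with $\lceil\nu^bN/2\rceil$ and $\lfloor\nu^bN/4\rfloor$ output bits. She sends the set $G$ of accepted blocks, $f$, $g$ and $f(A)$.
\item Key derivation. Alice outputs $g(A)$. Bob sets his bits outside $G$ to zero, obtaining $B'$. He finds a string $A'$ nearest to $B'$ with $f(A')=f(A)$, and outputs $g(A')$.
\end{enumerate}
\end{framed}

\begin{proof}[of Theorem \ref{th_pd}]
The lengths are as claimed. If Eve changes nothing, then $A=B'=A'$, so the protocol is correct.

Call a block {\em clean} if it lies in $U$. The sets $U$ and $S_w$ are fixed before the partition is chosen. By Lemma \ref{le_part}, except with probability $2^{-\Omega(m)}$, at least $\nu^bN$ blocks are clean and at most $(\rho_w^b+2\gamma)N$ blocks lie in $S_w$. Fix Eve's first-round view and a partition for which this holds.

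{\bf Reliability.} We have $A_j\neq B'_j$ exactly when $X_i=y_i^{1-B_j}$ throughout block $j$. This requires the block to lie in $S_w$. For each such block it happens independently with probability $(q-1)^{-b}$. So the expected distance between $A$ and $B'$ is at most $(\mu^b-\gamma(q-1)^{-b})N$. By Hoeffding's inequality, the distance is at most $\mu^bN$ except with probability $2^{-\Omega(m)}$. In that case $A'\neq A$ requires another string within distance $\mu^bN$ of $B'$ to collide with $A$ under $f$. This has probability at most $2^{h(\mu^b)N-\nu^bN/2}\leq2^{-\nu^bN/4}$.

{\bf Secrecy.} In a clean block the symbols $X_i=Y_i$ are independent and uniform. So for either value of $B_j$, the pairs $(y_i^0,y_i^1)$ of that block are independent uniform pairs of distinct symbols. The block is always accepted, with $A_j=B_j$.

Condition also on Bob's message and on $X$ outside the clean blocks. This determines $G$, and the bits $A_j$ of the clean blocks remain independent and uniform. Thus $A$ has min-entropy at least $\nu^bN$. For every $f$, the leftover hash lemma shows that $g(A)$ is within $2^{-(\nu^bN/4-1)/2}$ of uniform, jointly with $g$ and $f(A)$. \qed
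\end{proof}

\subsection{Removing the Public Discussion}\label{sec_nopd}

A {\em transmission scheme} sends a $k$-bit message over the two-way AWTP channel, using $O(k)$ symbols in rounds of length at least $\sqrt k$. For every message and every adversary, even one who knows the message, the receiver must output it except with probability $2^{-\Omega(k)}$. He must always do so if Eve changes nothing.

\begin{theorem}\label{th_trans}
Let $q$ be fixed. There is a transmission scheme with
\begin{enumerate}
\item[(a)] one round, if $\rho_w<\theta/2$;
\item[(b)] four rounds, if $\rho_r+\rho_w/\theta<1$;
\item[(c)] $O(\log^*k)$ rounds, if $\rho_w<1/2$.
\end{enumerate}
\end{theorem}

In all three cases $\rho_w<\theta$, so list-sending is available. Part (a) is list-sending with $L=1$.

For (b), suppose the sender has transmitted a random string. Her copy differs from the receiver's in at most a fraction $\rho_w$ of the positions. Any guess by Eve differs from it in about a fraction $\theta(1-\rho_r)$ or more, and the hypothesis says that this is larger. Choose $\gamma>0$ with
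\[
4\gamma<\theta(1-\rho_r)-\rho_w ,
\]
and take the sets of Lemma \ref{le_design}.

\begin{framed}
\noindent{\bf Protocol 2.} Transmission of $M\in\{0,1\}^k$.
\begin{enumerate}
\item The sender sends a uniform $X\in\Sigma^{ND}$. The receiver gets $Y$.
\item The sender list-sends $M$. The receiver gets a list $\cM$.
\item The receiver list-sends a uniform $s\in\{0,1\}^k$. The sender gets a list $\cS$.
\item The sender list-sends the tuple of {\em tags} $X_{T(M,s')}$, $s'\in\cS$, padded to $L$ tags by repetition. The receiver gets at most $L^2$ candidate tags.
\item Decision. A message $M'\in\cM$ {\em passes} if some candidate tag is within distance $(\rho_w+\gamma)N$ of $Y_{T(M',s)}$. The receiver outputs the first message that passes, or a default value if none does.
\end{enumerate}
\end{framed}

\begin{proof}[of Theorem \ref{th_trans}(b)]
Every round has length $\Theta(k)$, and the output is $M$ if Eve changes nothing. Let $S_r,S_w,e$ refer to round 1. They and $\cM$ are fixed before $s$ is chosen. By Lemma \ref{le_design}(ii), except with probability $(L+1)2^{-k/2}$,
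\[
|T(M,s)\cap S_w|\leq(\rho_w+\gamma)N,\qquad
|T(M',s)\cap S_r|\leq(\rho_r+\gamma)N\quad\text{for all }M'\in\cM .
\]
Assume this. Since $M\in\cM$ and $s\in\cS$, the tag $X_{T(M,s)}$ is a candidate, and $M$ passes.

Now condition on Eve's coins, on $X_{S_r}$ and on $s$. This determines $e$, $\cM$, $\cS$ and the event above, and leaves $X$ uniform outside $S_r$. Condition further on the symbols of $X$ in $\bigcup_{s'\in\cS}T(M,s')$. This determines all of round 4, including the candidate tags.

Let $M'\in\cM$ with $M'\neq M$, and put
\[
F=T(M',s)\setminus\Big(S_r\cup\bigcup_{s'\in\cS}T(M,s')\Big).
\]
Lemma \ref{le_design}(i) applies to every $s'$, including those forged by Eve. So $|F|\geq(1-\rho_r-2\gamma)N$. On $F$, the word $Y=X+e$ is still uniform. Hence the number of positions of $F$ at which a given candidate tag differs from $Y$ is binomial with mean $\theta|F|$. By Hoeffding's inequality, except with probability $\exp(-2\gamma^2N)$, this number is at least
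\[
\theta|F|-\gamma N\geq(\theta(1-\rho_r)-3\gamma)N>(\rho_w+\gamma)N .
\]
A union bound over at most $L^3$ pairs of a message and a tag shows that only $M$ passes, except with probability $2^{-\Omega(k)}$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th_trans}(c)]
Since $\rho_w<1/2$, one bit can be sent without error in one round of length $\lceil\sqrt k\rceil$: repeat one of two fixed symbols and decode by majority. Fix a constant $j_0$ such that $L\lceil\log j\rceil\leq\log^2j<j$ for all $j>j_0$. A string of $j\leq j_0$ bits is sent one bit per round. A string of $j>j_0$ bits is sent recursively, as follows.
\begin{enumerate}
\item The sender pads it to $\max(j,\lceil\sqrt k\rceil)$ bits and list-sends it. The receiver deletes the padding from each entry of his list.
\item The receiver chooses $L$ coordinates on which the distinct entries have distinct restrictions. Such coordinates exist, since each new coordinate can be chosen to split a class of entries that are not yet distinguished. He sends their indices, a string of $L\lceil\log j\rceil$ bits, by the same procedure with the roles exchanged.
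\item The sender sends her $L$ bits at these coordinates, one bit per round.
\end{enumerate}
By induction on $j$, the receiver always identifies the sent string. The schedule depends only on $k$. The recursion has depth $O(\log^*k)$, and each level adds a constant number of rounds. The first round has length $O(k)$ and all the others have length $O(\sqrt k)$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th_small}]
The impossibility is in Theorem \ref{th_upper}. For the rest, run Protocol 1 and send its two public messages with the scheme of Theorem \ref{th_trans}, using fresh coins. This takes $3$, $9$ or $O(\log^*m)$ rounds. The total length is $n=\Theta(m)$, so the rate is positive.

Consider an ideal execution in which the two transmissions are run against Eve, but each receiver is then handed the correct message. Eve's view in it can be generated from her first-round view, the two messages and independent coins. So Theorem \ref{th_pd} applies to it. The real and ideal executions coincide unless a transmission fails, which has probability $2^{-\Omega(m)}$. \qed
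\end{proof}

\subsection{A Two-Round Protocol over Large Alphabets}\label{sec_large}

In the protocol of \cite{SW16}, Alice finds the corrupted positions after round 2 and needs a third round to report them. We let Bob find them after round 1, by hiding the hash key in a small part of each symbol. Neither party ever discards an untouched position, even when a decoder fails. This is what gives perfect secrecy.

\begin{theorem}\label{th_tworound}
Let $\rho_r+\rho_w<1$ and $\xi>0$. There is a polynomial time two-round protocol with rate at least $1-\rho-\xi$, $\epsilon=0$ and $\delta=O(1/n)$. Its alphabet is $\bF_p^u$, where $u$ is a constant and $p=O(n^2)$.
\end{theorem}

Let $v$ be as in Lemma \ref{le_awtp}, let $d$ be a large constant, and put $u=d+1+v$. Let $p$ be a prime between $m^2$ and $2m^2$. For $z\in\bF_p^d$, put $\hash_\alpha(z)=\sum_{j=1}^dz_j\alpha^j$. For $x\in(\bF_p^d)^m$ and $G\subseteq[m]$, put
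\[
\mathsf{Ext}(x,G)=\Big(\sum_{i\in G}i^{\,j}x_i\Big)_{0\leq j<m-t}.
\]
Any $m-t$ columns of the Vandermonde matrix $(i^{\,j})$ are independent. So this output is uniform whenever at least $m-t$ of the $x_i$, $i\in G$, are jointly uniform given the others.

\begin{framed}
\noindent{\bf Protocol 3.}
\begin{enumerate}
\item Alice $\overset{\mathsf{AWTP}}{\longrightarrow}$ Bob. Alice chooses uniform $x\in(\bF_p^d)^m$ and $\alpha,\beta_1,\ldots,\beta_m\in\bF_p$. She encodes $(\alpha,\beta)$, padded with zeros, into $c$ by Lemma \ref{le_awtp}. Her $i$th symbol is $(x_i,\ \hash_\alpha(x_i)+\beta_i,\ c_i)$.
\item Bob $\overset{\mathsf{AWTP}}{\longrightarrow}$ Alice. Bob receives symbols $(x'_i,\tau'_i,c'_i)$ and decodes $c'$. If he gets $\perp$, he sets $G=[m]$. Otherwise he sets $G=\{i:\tau'_i=\hash_\alpha(x'_i)+\beta_i\}$. He sends $G$ with the code of Lemma \ref{le_awtp} of length $\lceil m/\log p\rceil$, padding each symbol with zeros.
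\item Key derivation. Alice lets $G_A$ be the set she decodes, or $[m]$ if she gets $\perp$. The keys are $K_A=\mathsf{Ext}(x,G_A)$ and $K_B=\mathsf{Ext}(x',G)$.
\end{enumerate}
\end{framed}

\begin{proof}[of Theorem \ref{th_tworound}]
Correctness and the running time follow from Lemma \ref{le_awtp}. Let $e_i$ and $e'_i$ be the errors that Eve adds to the first two parts of symbol $i$. If Bob does not get $\perp$, he has the correct $(\alpha,\beta)$, and by linearity
\begin{equation}\label{eq_G}
G=\{i: e'_i=\hash_\alpha(e_i)\}.
\end{equation}

{\bf Reliability.} Given $\alpha$, any $t_r$ of Alice's symbols are jointly uniform, by Lemma \ref{le_awtp} and the masks $\beta_i$. So Eve's errors are independent of $\alpha$. If $e_i\neq0$, at most $d$ values of $\alpha$ satisfy $e'_i=\hash_\alpha(e_i)$. Each decoder outputs $\perp$ with probability $2^{-\Omega(m)}$. So $G_A=G$ and $x'_i=x_i$ on $G$, except with probability $dm/p+2^{-\Omega(m)}=O(1/m)$.

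{\bf Secrecy.} Let $U$ be the untouched set of round 1. Condition on $\alpha$, $\beta$, $c$, the coins of Bob and Eve, Eve's first-round view, and $x$ outside $U$. Then $x_U$ is still uniform. The conditioned values determine whether Bob gets $\perp$, and by (\ref{eq_G}) they determine $G$. Hence they determine all of round 2, Eve's final view, and $G_A$. In every case $U\subseteq G$ and $G_A\in\{G,[m]\}$. Since $|U|\geq m-t$, the key $K_A$ is exactly uniform.

{\bf Rate.} The key has $(m-t)d$ field elements, and $n=m+o(m)$. So the rate tends to $(1-\rho)d/(d+1+v)$, which exceeds $1-\rho-\xi$ for large $d$. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th_large}]
The upper bounds are Theorems \ref{th_upper}, \ref{th_sym} and \ref{th_two}, and Lemma \ref{le_oneway}. For one round, Alice sends a uniform key with the code of \cite{WS13}, which has perfect secrecy, vanishing error and rate arbitrarily close to $1-\rho_r-\rho_w$. For two rounds, use Theorem \ref{th_tworound}.

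For three rounds we check that the protocol of \cite{SW16} works whenever $\rho_0+\rho_w<1$. Take $u=d+1$ and $p$ as above. Alice sends uniform symbols $(x_i,\beta_i)$, and Bob receives $(x'_i,\beta'_i)$. He returns a uniform $\alpha$ and all values $\hash_\alpha(x'_i)+\beta'_i$. Alice returns the set $G$ on which these values match her own. The keys are $\mathsf{Ext}(x,G)$ and $\mathsf{Ext}(x',G)$.

The last two messages are sent by Lemma \ref{le_lv}, in $\Theta(m/d)$ symbols, and both arrive except with probability $O(1/m)$. As in the proof of Theorem \ref{th_small}, it suffices to consider the execution in which they always arrive. Since $\alpha$ is chosen after Eve's errors, $x=x'$ on $G$ except with probability $dm/p$. Moreover $U\subseteq G$, and the $\beta_i$ keep $x_U$ uniform given both messages, Eve's view and the other symbols. So the key is uniform. The rate tends to $1-\rho$ as $d$ grows. \qed
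\end{proof}

\section{Concluding remarks}\label{sec_concl}

We determined when key agreement at a positive rate is possible over the binary alphabet, and over every fixed alphabet if $\rho_w<1/2$ or the union is unrestricted. For large alphabets we found the capacity for every number of rounds. Theorem \ref{th_sym} also shows that the bound on the overlap is needed for (\ref{eq_old}) to be sufficient. For example, $\rho_r=\rho_w=1/2$ and $\rho=0.9$ satisfy (\ref{eq_old}), but no key agreement is possible if Eve may take $S_r=S_w$.

Three questions remain. First, we have not decided whether $\sfC_q>0$ when
\[
q\geq3,\qquad \tfrac12\leq\rho_w<1-\rho_0,\qquad \rho+\frac{\rho_w}{q-1}<1\leq\rho_r+\frac{q\rho_w}{q-1}.
\]
If the overlap is unrestricted, this region lies in the strip $1-\frac1{q-1}<\rho_r+\rho_w<1$. Second, the value of $\sfC_q$ is open, and so is the least number of rounds in cases (b) and (c) of Theorem \ref{th_small}. Third, our fixed-alphabet protocols use non-explicit samplers and exhaustive decoding. It would be useful to reach the same thresholds in polynomial time.

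\begin{thebibliography}{99}
\bibitem{A78} R.~Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. {\em Z. Wahrsch. Verw. Gebiete} 44, 1978.
\bibitem{AC93} R.~Ahlswede and I.~Csisz\'ar. Common randomness in information theory and cryptography I: Secret sharing. {\em IEEE Trans. Inf. Theory} 39(4), 1993.
\bibitem{CDFPW08} R.~Cramer, Y.~Dodis, S.~Fehr, C.~Padr\'o and D.~Wichs. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. {\em EUROCRYPT}, 2008.
\bibitem{DORS08} Y.~Dodis, R.~Ostrovsky, L.~Reyzin and A.~Smith. Fuzzy extractors: How to generate strong keys from biometrics and other noisy data. {\em SIAM J. Comput.} 38(1), 2008.
\bibitem{DDWY93} D.~Dolev, C.~Dwork, O.~Waarts and M.~Yung. Perfectly secure message transmission. {\em J. ACM} 40(1), 1993.
\bibitem{FW00} M.~Franklin and R.~Wright. Secure communication in minimal connectivity models. {\em J. Cryptology} 13(1), 2000.
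\bibitem{GGK17} A.~Gohari, O.~G\"unl\"u and G.~Kramer. Coding for positive rate in the source model key agreement problem. arXiv:1709.05174.
\bibitem{G04} V.~Guruswami. {\em List Decoding of Error-Correcting Codes}. LNCS 3282, Springer, 2004.
\bibitem{G11} V.~Guruswami. Linear-algebraic list decoding of folded Reed--Solomon codes. {\em CCC}, 2011.
\bibitem{L04} M.~Langberg. Private codes or succinct random codes that are (almost) perfect. {\em FOCS}, 2004.
\bibitem{M93} U.~Maurer. Secret key agreement by public discussion from common information. {\em IEEE Trans. Inf. Theory} 39(3), 1993.
\bibitem{M97} U.~Maurer. Information-theoretically secure secret-key agreement by NOT authenticated public discussion. {\em EUROCRYPT}, 1997.
\bibitem{MW99} U.~Maurer and S.~Wolf. Unconditionally secure key agreement and the intrinsic conditional information. {\em IEEE Trans. Inf. Theory} 45(2), 1999.
\bibitem{NSS06} M.~Naor, G.~Segev and A.~Smith. Tight bounds for unconditional authentication protocols in the manual channel and shared key models. {\em CRYPTO}, 2006.
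\bibitem{RN23} E.~Ruzomberka, H.~Nikbakht, C.~Brinton, D.~Love and H.~V.~Poor. Derandomizing codes for the binary adversarial wiretap channel of type II. arXiv:2307.04222.
\bibitem{SW16} R.~Safavi-Naini and P.~Wang. Information-theoretically secure key agreement over partially corrupted channels. arXiv:1604.03824.
\bibitem{S07} A.~Sahai. Balancing forward and feedback error correction for erasure channels with unreliable feedback. arXiv:0712.0871.
\bibitem{SJST09} H.~Shi, S.~Jiang, R.~Safavi-Naini and M.~A.~Tuhin. On optimal secure message transmission by public discussion. arXiv:0901.2192.
\bibitem{W16} C.~Wang. On the capacity of the binary adversarial wiretap channel. arXiv:1605.01330.
\bibitem{WS13} P.~Wang and R.~Safavi-Naini. A model for adversarial wiretap channel. arXiv:1312.6457.
\bibitem{WS14} P.~Wang and R.~Safavi-Naini. Adversarial wiretap channel with public discussion. arXiv:1403.5598.
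\bibitem{ZK15} Q.~Zhang, S.~Kadhe, M.~Bakshi, S.~Jaggi and A.~Sprintson. Coding against a limited-view adversary: The effect of causality and feedback. arXiv:1504.05984.
\end{thebibliography}

\appendix

\section{Proofs of Lemmas \ref{le_part} and \ref{le_design}}\label{ap_sampler}

\begin{proof}[of Lemma \ref{le_part}]
Cut a uniform permutation of $[m]$ into $N$ consecutive blocks. For a fixed $S$, the expected number of blocks in $S$ is $N\binom{|S|}{b}/\binom mb=(|S|/m)^bN+O(1)$. A transposition changes this number by at most $2$. By Azuma's inequality, the partition violates the stated estimate with probability $2^{-\Omega(m)}$, uniformly in $S$.

Take $2^m$ independent partitions. By Hoeffding's inequality, the fraction of them that violate the estimate for $S$ exceeds its mean by $2^{-m/4}$ with probability at most $\exp(-2\cdot2^{m/2})$. A union bound over the $2^m$ sets $S$ finishes the proof. \qed
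\end{proof}

\begin{proof}[of Lemma \ref{le_design}]
Put $\eta=\gamma/L$ and $D=\lceil2/\eta\rceil$. Take $N$ to be a constant multiple of $k$ with $\exp(-\eta^2N/2)\leq2^{-5k}$. Split $[ND]$ into $N$ rows of size $D$. Independently for each $(M,s)$, form $T(M,s)$ by choosing one uniform element from each row.

The intersection of two of these sets has a binomial size with mean $N/D\leq\eta N/2$. By Hoeffding's inequality, it exceeds $\eta N$ with probability at most $2^{-5k}$. There are fewer than $2^{4k}$ pairs, so (i) fails with probability at most $2^{-k}$.

Fix $M$ and $S$. The size $|T(M,s)\cap S|$ is a sum of $N$ independent indicators with mean $|S|/D$. So each $s$ is bad for (ii) with probability at most $\exp(-\gamma^2N/2)\leq2^{-5k}$, independently of the others. More than $2^{k/2}$ values of $s$ are bad with probability at most $(2^k\cdot2^{-5k})^{2^{k/2}}$. There are $2^{k+ND}=2^{O(k)}$ pairs $(M,S)$, so (ii) fails with probability $o(1)$. \qed
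\end{proof}

\section{Proofs of Lemmas \ref{le_awtp} and \ref{le_lv}}\label{ap_codes}

We use the algebraic manipulation detection (AMD) code of \cite{CDFPW08}. Let $\bF$ be a finite field whose characteristic does not divide $d+2$. The code maps $z\in\bF^d$ to $(z,\,r,\,r^{d+2}+\sum_{j=1}^dz_jr^j)$, with $r\in\bF$ uniform. For every $z$, adding a shift that is independent of $r$ gives a valid encoding of a different message with probability at most $(d+1)/|\bF|$.

\begin{proof}[of Lemma \ref{le_awtp}]
Fix $R$ with $\rho_r<R<1-\rho_w$. The $v$-folded Reed--Solomon code evaluates a polynomial with $\lfloor Rvm\rfloor$ coefficients at $vm$ consecutive powers of a generator of $\bF_p^*$, and groups the values into $m$ symbols. By \cite{G11}, if the constant $v$ is large enough, the codewords within distance $t_w$ of any word lie in an affine space of dimension less than $v$ that can be computed in polynomial time. Take $v$ so that also $(R-\rho_r)v\geq7$.

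Regard the message as an element of $\bF_{p^{2m}}$ and AMD-encode it with $d=1$. Use the result as the top $6m$ coefficients of the polynomial. Choose the remaining coefficients, of which there are at least $vt_r$, uniformly. By interpolation, any $t_r$ symbols are uniform given the top coefficients. Hence Eve's error $e$ is independent of $r$.

The decoder lists the at most $p^v$ codewords within distance $t_w$ of the received word, and collects the messages whose AMD encodings are valid. It outputs the message if there is exactly one, and $\perp$ otherwise. The sent message is always collected, so the output is never a wrong message. By linearity, the list is the sent codeword plus the set of codewords within distance $t_w$ of $e$. These shifts depend only on $e$, so a second message is collected with probability at most $p^v\cdot2/p^{2m}$. If $e=0$, the list has one entry, because the minimum distance exceeds $(1-R)m\geq t_w$. \qed
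\end{proof}

\begin{proof}[of Lemma \ref{le_lv}]
Encode with $u-2$ interleaved Reed--Solomon codes of dimension $m-t_w-t_0$, and AMD-encode each symbol with independent randomness. The decoder erases the symbols whose AMD encoding is invalid. At an unread position, the AMD randomness is independent of Eve's view. So, except with probability $um/p$, every unerased symbol with a wrong content lies in $S_r\cap S_w$. There are then at most $t_0$ errors, and at most $t_w$ errors and erasures together. The number of erasures plus twice the number of errors is at most $t_w+t_0$, which is less than the minimum distance. Reed--Solomon decoding therefore recovers the message. \qed
\end{proof}

\end{document}
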